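# Optimization by Quantum Annealing in a Random Landscape: A Mott Law at Weak Hopping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the choice of schedule can help real-time quantum annealing on a disordered washboard. The model is a tight-binding particle on $\mathbb Z^d$ with weak hopping between valleys of random depth and width, initially bound to one wide valley. With high probability, no schedule of duration $\tau$ and bounded total variation moves the particle farther than $(\ln\tau)^{d+1}$, or leaves a residual energy below $(\ln\tau)^{-d(d+1)}$, up to powers of $\ln\ln\tau$. This holds even for schedules designed with full knowledge of the landscape. Conversely, for a fraction of landscapes that tends to one as the hopping is weakened, we construct a monotone, landscape-dependent schedule that attains both exponents, the second for the median final energy. In imaginary time, with WKB hopping, the linear schedule already gives a power law.

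## I. Introduction

Quantum annealing (QA) looks for the minimum of a classical energy by adding a kinetic term and switching it off during a time $\tau$ [1]. Its quality is measured by the residual energy left at the end. Stella, Santoro and Tosatti [2] studied this quantity for one particle in simple potentials. For an ordered washboard they found a power law in $\tau$, later supported by continuum simulations [3], whereas classical annealing gives a logarithm. They expected disorder to remove the advantage, because Anderson localization should leave the particle in a poor valley after a cascade of Landau-Zener events. They also conjectured that real-time (RT) and imaginary-time (IT) annealing have the same asymptotics in many problems.

A logarithmic law for such cascades was proposed in Ref. [4], by analogy with the classical theory of Huse and Fisher [5]. Scaling arguments and numerics support it for random Ising models [6–8], and localization has been linked to small annealing gaps [9]. A small gap, however, only obstructs following the ground state. It does not exclude a schedule that jumps over most level crossings and stops at the useful ones.

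The closest results concern driven Anderson insulators. Khemani, Nandkishore and Sondhi [10] argued that a slow local perturbation moves charge over a distance $\ln\tau$. Sequences of crossings under periodic driving were studied in Ref. [11]. Localization has been proved to survive weak periodic or quasiperiodic driving, under restrictions on its support or frequency [12]. De Roeck, Elgart and Fraas [13] proved a local adiabatic theorem, which confines typical eigenstates to regions of size $(\ln\tau)^{O(1)}$. They need localization only in an energy interval, but the drive must be smooth, with amplitude at most a negative power of $\ln\tau$. They also proved that distant eigenfunctions hybridize in one dimension. Annealing changes the Hamiltonian by an amount of order one and lies outside these theorems.

Here we treat the whole cascade, for weak hopping and in every dimension. Section II defines the model. Section III bounds the performance of all schedules, and Sec. IV constructs a monotone schedule with matching exponents. Section V compares RT with IT, and Sec. VI concludes. The longer proofs are in the Appendices.

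## II. Annealing on a disordered washboard: Statement of the problem

As in Sec. IV of Ref. [2], we keep one state $|x\rangle$ per valley, now with $x\in\mathbb Z^d$. Setting $\hbar=1$,

$$H(g)=\sum_x (v_x+g\,w_x)\,|x\rangle\langle x|-h(g)A,\qquad 0\le g\le1, \tag{1}$$

where $A$ is the adjacency matrix. The parameter $g$ is proportional to the inverse square root of the mass. Thus $v_x$ is the classical energy of a valley and $gw_x$ is its zero-point energy, which is larger in narrow valleys.

We assume that $h$ is $C^2$, that $h(0)=0$, that $h(g)>0$ for $g>0$, and that $|h|,|h'|\le h_0$. The WKB form $h\propto g^{-1/2}e^{-{\rm const}/g}$ of Ref. [2] is allowed. **Throughout, the hopping is weak:** $h_0$ is below a small constant depending only on $d$. In particular, $\|H'(g)\|\le6$.

For $x\ne0$, we take $v_x$ uniform on $[0,1]$ and $w_x$ uniform on $[4,5]$. The origin is a wide and shallow valley, like the wrong minimum of the asymmetric double well in Ref. [2]: $w_0=0$, and $v_0$ is uniform on $[2,3]$. All these variables are independent. The optimal energy is $\inf_xv_x=0$.

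At $g=1$ the origin lies at least one unit below all other sites. By the min-max principle, $H(1)$ has an isolated ground state $\Psi_0\ge0$. The eigenvalue equation gives $\Psi_0(x)\le(2dh_0)^{|x|}$, where $|x|$ is the maximum norm.

A *schedule* is a Lipschitz function $g:[0,\tau]\to[0,1]$ with $g(0)=1$ and $g(\tau)=0$. It may depend on the landscape. Its total variation $\int|\dot g|\,dt$ equals $1$ exactly when it is monotone. We solve $i\dot\psi=H(g(t))\psi$ with $\psi(0)=\Psi_0$, and measure the position $x$ at time $\tau$. The mean of $v_x$ is the residual energy $\epsilon_{res}$, and its median is denoted by $\epsilon_{med}$.

The positive constants $C,c$ depend only on $d$ and may change from line to line. The meaning of "large $\tau$" and of $o(1)$ may also depend on the function $h$. The symbols $\mathbb P$ and $\mathbb E$ refer to the landscape.

### A. Counting resonances: a warm-up estimate

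The following argument is only heuristic. In a time $\tau$ the particle can tunnel over a distance $\ell\sim\ln\tau$. About $\ell^d$ valleys lie within this range, so its level crosses about $\ell^d$ accessible levels during one sweep. If every crossing in a chosen direction is used, the particle advances by $R\sim\ell^{d+1}$. The relation $\ln\tau\sim R^{1/(d+1)}$ has the exponent of Mott's variable-range hopping [14], although there is no heat bath. The best valley within distance $R$ has energy $R^{-d}\sim(\ln\tau)^{-d(d+1)}$.

### B. Two standard estimates

Let $H_\Omega$ be the restriction of $H(g)$ to a finite set $\Omega$, and let $G_\Omega=(H_\Omega-E)^{-1}$, which exists almost surely for fixed real $g,E$. Fix the $w_x$, and suppose only that the $v_x$ are independent and bounded, with densities at most $1$. The Wegner estimate and its generalization [15] state that, for every interval $I$,

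$$\mathbb P(H_\Omega\text{ has at least }k\text{ eigenvalues in }I)\le(C|I||\Omega|)^k. \tag{2}$$

The Aizenman-Molchanov estimate [16] is

$$\mathbb E\,|G_\Omega(x,y)|^{1/2}\le3e^{-|x-y|}. \tag{3}$$

Indeed, $1/G_\Omega(x,x)-v_x$ does not depend on $v_x$, so the average of $|G_\Omega(x,x)|^{1/2}$ over $v_x$ is at most $3$. For $y\neq x$,

$$G_\Omega(x,y)=h\,G_\Omega(x,x)\sum_{x'\sim x}G_{\Omega\setminus x}(x',y), \tag{4}$$

where $x'$ runs over the neighbors of $x$ in $\Omega$. Induction on $|\Omega|$ gives Eq. (3) when $6de\sqrt{h_0}\le1$.

## III. The reach of an arbitrary schedule

Our first result is a propagation bound in which the total variation takes the place of time. It allows a deterministic background in the $v_x$, such as a parabolic envelope.

**Theorem 1.** *There is $C_1=C_1(d)$ with the following property. Let $\Lambda$ be a cube of $M\ge2$ sites. Fix $|w_x|\le5$, and let the $v_x$ be independent, with densities at most $1$ and $|v_x|\le M^2$. Let $L\ge C_1\ln M$ be an integer. With probability at least $1-1/M$, the propagator $U_\Lambda$ of $H_\Lambda(g(t))$ satisfies*

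$$|\langle x|U_\Lambda|y\rangle|\le\exp\left[C_1KL^d-\frac{|x-y|}{C_1L\ln M}\right] \tag{5}$$

*simultaneously for all $x,y\in\Lambda$, all $K\ge1$, and all Lipschitz paths in $[0,1]$ of total variation at most $K$ and duration at most $e^{L/16}$.*

The proof is in Appendix A. For the landscape of Sec. II, it has the following consequence.

**Theorem 2.** *Let $1\le K\le\tau$ and $0<\eta<1$. With probability at least $1-\eta-o(1)$ as $\tau\to\infty$, every schedule of duration $\tau$ and total variation at most $K$ leaves all but $9/\tau^2$ of the weight of $|\psi(\tau)|^2$ within distance*

$$R=CK(\ln\tau)^{d+1}\ln(K\ln\tau)$$

*of the origin, and has*

$$\epsilon_{res},\ \epsilon_{med}\ \ge\ c\,\eta\,R^{-d}. \tag{6}$$

*Proof.* Set

$$L=\lceil C_2\ln\tau\rceil,\qquad\Lambda=\{|x|\le KL^{d+3}\},\qquad M=|\Lambda|. \tag{7}$$

For large $\tau$ we have $\ln M\le(d+1)\ln\tau$. If $C_2=C_2(d)$ is large, Theorem 1 therefore applies, conditionally on the $w_x$, to all times $t\le\tau$, and $Me^{-L}\le\tau^{-2}$. Choose the constant in $R$ so that Eq. (5) is at most $e^{-L}$ whenever $|x-y|\ge R/2$.

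Let $\Psi_0'$ be $\Psi_0$ cut off to $|y|\le R/2$, so that $\|\Psi_0-\Psi_0'\|\le e^{-L}$. The part of $U_\Lambda(t)\Psi_0'$ in $|x|>R$ has norm at most $\tau^{-2}$. This region contains the boundary of $\Lambda$, so Duhamel's formula gives

$$\|\psi(t)-U_\Lambda(t)\Psi_0'\|\le2/\tau\qquad(t\le\tau). \tag{8}$$

This proves the confinement. By a union bound, $\min_{|x|\le R}v_x\ge\eta(3R)^{-d}$ with probability at least $1-\eta$, which gives Eq. (6). ∎

In particular, a power law for the residual energy requires a schedule whose total variation itself grows as a power of $\tau$.

## IV. A relay of resonant valleys

We now show that the exponents of Theorem 2 cannot be improved for bounded $K$, the energy being measured by its median.

**Theorem 3.** *With probability at least $1-Ch_0^{1/4}-o(1)$ as $\tau\to\infty$, there are a monotone schedule of duration $\tau$ and a site $x$ such that $|\psi(x,\tau)|^2\ge1-Ch_0^{1/2}>1/2$ and*

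$$|x|\ge\frac{(\ln\tau)^{d+1}}{(\ln\ln\tau)^C},\qquad\epsilon_{med}=v_x\le\frac{(\ln\ln\tau)^C}{(\ln\tau)^{d(d+1)}}. \tag{9}$$

The schedule is a ramp interrupted by pauses. At each pause the particle tunnels to the next valley of a chain, whose levels zigzag around a fixed line in the $(g,E)$ plane.

### A. Choosing the valleys

Take $L,\Lambda,M$ from Eq. (7) with $K=1$, so that $L^{4d}\le M\le L^C$. Define

$$r=\lceil(\ln L)^2\rceil,\quad\ell=\lfloor L/r\rfloor,\quad\sigma=r^{d+1}/\ell^d,\quad N=\ell/\sigma,\quad\theta=h_0^{1/2}.$$

Note that $e^{-cr}$ decays faster than any power of $M$, and that $\sigma r^C\to0$. We take $\tau$ large from now on.

Energies will be measured from the reference line, which only changes the phase of $\psi$:

$$\hat H(g)=H(g)-\tfrac1{10}-\tfrac92g,\qquad b_x=w_x-\tfrac92,\qquad\|\hat H'\|\le5.$$

Given a site $x$, let $Q=\{z:|z-x|\le r\}$, $a_x=A|x\rangle$ and $G^\circ(g,E)=(\hat H_{Q\setminus x}(g)-E)^{-1}$. We use the submultiplicative norm $\|Y\|_*=\max_y\sum_z|Y(y,z)|e^{|y-z|}$, which dominates the operator norm of symmetric matrices. A value $g\in J=[1/5,7/10]$ is *good* for $x$ if

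$$\|G^\circ(g,0)\|_*\le r^{3d},\qquad h_0\|G^\circ(g,0)a_x\|\le\theta. \tag{10}$$

We call $x$ a *relay at $g_x$* if $|b_x|\ge1/20$, the value $g_x$ is good for $x$, and $0$ is an eigenvalue of $\hat H_Q(g_x)$.

Three lemmas are needed. The first says that a relay can hold the particle during a short ramp.

**Lemma 4.** *Let $x$ be a relay at $g_x$, with $Q\subset\Lambda$. For $|g-g_x|\le6\sigma$, the matrix $\hat H_Q(g)$ has an eigenvalue $E_x(g)$ and a real unit eigenvector $\phi_x(g)$, both $C^2$ in $g$, with $E_x(g_x)=0$ and*

$$\|\phi_x-|x\rangle\|\le2\theta,\qquad|E_x'-b_x|\le20\theta,\qquad\|(\hat H_\Lambda-E_x)\phi_x\|\le e^{-r/2}.$$

*A ramp at speed $1/M$ between two points $g,g'$ of this interval evolves $\phi_x(g)$, in $\Lambda$, into $\phi_x(g')$, up to a phase and an error of norm at most $r^C/M$.*

The second provides the chain.

**Lemma 5.** *With probability at least $1-Ch_0^{1/4}-o(1)$, there are relays $x_0=0,x_1,\dots,x_n$ at values $g_0>g_1>\dots>g_n$ such that the $b_{x_k}$ alternate in sign and*

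$$\sigma\le g_k-g_{k+1}\le6\sigma,\qquad5\ell\le|x_k-x_{k+1}|\le70\ell,\qquad|x_k|\le3N,$$

$$|x_n|\ge N,\qquad v_{x_n}\le r^{d+1}N^{-d}.$$

The third bounds the tunneling time. For $d\ge2$, this requires excluding destructive interference between tunneling paths.

**Lemma 6.** *With probability $1-o(1)$, the following hold for all $g\in J$, with eigenvalues counted with multiplicity.*

*(a) No interval of length $M^{-4}$ contains three eigenvalues of $H_\Lambda(g)$.*

*(b) Let $P$ be a spectral projection of $H_\Lambda(g)$ of rank two. If $\|P-|x\rangle\langle x|-|y\rangle\langle y|\|\le1/4$ for some sites with $2\le|x-y|\le70\ell$, then the two corresponding eigenvalues differ by at least $M^{-C\ell}$.*

Lemmas 4 and 5 are proved in Appendix B, and Lemma 6 in Appendix C.

### B. The schedule

*Proof of Theorem 3.* We work on the event where Lemmas 5 and 6 and Eq. (8) hold. By Eq. (8), it suffices to study the evolution in $\Lambda$.

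Consider $x=x_k$ and $y=x_{k+1}$. The levels $E_x$ and $E_y$ vanish at opposite ends of $[g_{k+1},g_k]$. Their slopes have opposite signs and moduli between $1/40$ and $5$. They therefore cross at a point $(g_c,E_c)$, with $g_c$ at least $c\sigma$ from both ends.

Let $|g-g_c|\le M^{-6}$. The vectors $\phi_x,\phi_y$ have disjoint supports, and $\hat H_\Lambda-E_c$ has norm $O(M^{-6})$ on their span. Hence $\hat H_\Lambda$ has two eigenvalues within $O(M^{-6})$ of $E_c$. By Lemma 6(a), all others are at least $M^{-4}/2$ away. The projection $P(g)$ on these two eigenvalues is then continuous in $g$, and $\|(1-P)\phi_z\|=O(M^{-2})$ for $z=x,y$.

Symmetric orthonormalization of $P\phi_x,P\phi_y$ gives a real basis $e_x,e_y$ of the range of $P$, continuous in $g$, with $\|e_z-\phi_z\|=O(M^{-2})$. Its diagonal matrix elements satisfy

$$\langle e_z,\hat H_\Lambda e_z\rangle-E_z=\langle e_z-\phi_z,(\hat H_\Lambda-E_c)(e_z+\phi_z)\rangle=O(M^{-8}).$$

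At $g_c\pm M^{-6}$, the difference $E_x-E_y$ has opposite signs and modulus at least $cM^{-6}$. So the two diagonal elements are equal at some $g_k^*$ in between.

At $g_k^*$ the eigenvectors are exactly $(e_x\pm e_y)/\sqrt2$, and Lemma 6(b) applies to them. A pause of length $\pi$ divided by their splitting turns $e_x$ into $e_y$, up to a phase. It lasts at most $\pi M^{C\ell}$ and turns $\phi_x$ into $\phi_y$ with error $O(M^{-2})$.

The schedule has three stages.

1. Go from $g=1$ to $g_0$ in a time $1/M$.
2. Ramp from $g_0$ to $g_n$ at speed $1/M$, pausing at $g_0^*>\dots>g_{n-1}^*$.
3. Go to $g=0$ in a time $1/M$, and wait there until time $\tau$.

Since $n\le1/\sigma\le L^d$, the time spent before the final wait is $\exp[O(L/\ln L)]<\tau$. The fast steps change the state by $O(1/M)$, and the wait does not change $|\psi(x)|^2$.

The initial state is within $C\theta$ of $\phi_{x_0}(g_0)$. The errors in the second stage add up to $O(nr^C/M)=o(1)$. Finally, $\phi_{x_n}(g_n)$ is within $2\theta$ of $|x_n\rangle$. Thus $|\psi(x_n,\tau)|^2\ge1-C\theta$, and Eq. (9) follows from $N\ge cL^{d+1}/r^{2d+2}$. ∎

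## V. Real versus imaginary time

Numerical work on the random Ising chain [7] indicates that disorder can separate RT from IT annealing. In the present model the separation can be proved. In IT we solve $\dot\psi=-H\psi$ and normalize $\psi$ when taking averages. The exponent below is not optimized.

**Proposition 7.** *Suppose that $h(g)\ge e^{-\alpha/g}$ for some $\alpha$, as holds for WKB hopping. With probability $1-o(1)$, the schedule $g=1-t/\tau$ gives $\epsilon_{res}^{IT}\le13\,\tau^{-1/5}$.*

*Proof.* Let $\epsilon=\tau^{-1/5}$ and $t_1=(1-\epsilon)\tau$. We have $\langle H\rangle=-\frac{d}{dt}\ln\|\psi\|$ and $\frac d{dt}\langle H\rangle=\dot g\langle H'\rangle-2\,{\rm Var}(H)\le6/\tau$. Therefore

$$\epsilon_{res}^{IT}\le6\epsilon+\frac1{\epsilon\tau}\ln\frac{\|\psi(t_1)\|}{\|\psi(\tau)\|}.$$

Both $H$ and $e^{|x|}He^{-|x|}$ are bounded, so $\|e^{|x|}\psi(t_1)\|\le e^{C\tau}\|\psi(t_1)\|$. Some site $x$ with $|x|\le C\tau$ thus has $\psi(x,t_1)\ge\tau^{-C}\|\psi(t_1)\|$. By a union bound, with probability $1-o(1)$ every site with $|x|\le C\tau$ lies $m\le C\epsilon^{-1}\ln\tau$ steps, along a coordinate axis, from a site $y$ with $v_y\le\epsilon$.

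All terms of the Dyson expansion in the hopping are nonnegative. Keep only the paths that make these $m$ steps during $[t_1,t_1+1]$ and then remain at $y$. They give

$$\psi(y,\tau)\ge\psi(x,t_1)\,\frac{e^{-2\alpha m/\epsilon}}{m!}\,e^{-6-6\epsilon\tau}.$$

Hence $\epsilon_{res}^{IT}\le12\epsilon+O(\epsilon^{-3}\tau^{-1}\ln\tau)\le13\epsilon$ for large $\tau$. ∎

## VI. Summary and conclusions

On this disordered washboard with weak hopping, the logarithmic slowdown anticipated in Ref. [2] holds for every RT schedule of bounded total variation. Outside a fraction $O(h_0^{1/4})+o(1)$ of landscapes, the best median residual energy among these schedules is

$$(\ln\tau)^{-d(d+1)+o(1)},$$

and a monotone schedule attains it. With WKB hopping, IT annealing of the same landscape obeys a power-law bound, so it does not predict the RT behavior.

The optimal schedule uses the landscape. It marks the limit of schedule design and is not a search algorithm. For the mean residual energy, and for schedules fixed in advance such as the linear ramp, we have proved only the lower bound in RT. Their exact exponents remain open.

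## Appendix A: Proof of the propagation bound

We construct an exponential weight that almost commutes with $H(g)$ and changes slowly with $g$. Exponential weights and resonant blocks are classical tools [17], and the cells below resemble the local gap structure of Ref. [13]. Here the weight is made to depend on the energy, and is rebuilt each time $g$ has moved by about $L^{-d}$.

We write $H=H_\Lambda$. We may assume $L\le M$, since otherwise Eq. (5) is trivial. A quantity is called *negligible* if it is at most $M^Ce^{-L/8}$, with $C$ independent of $C_1$. The constant $C_1$ is chosen last.

### 1. Resonant cells

Let $\delta=1/(C_0L^d)$, with $C_0$ a large integer. A *window* is a square $|g-\gamma|\le\delta$, $|E-j\delta|\le\delta$, where $\gamma\in\delta\mathbb Z\cap[0,1]$, $j\in\mathbb Z$ and $|j\delta|\le M^2+7$. There are at most $M^C$ windows.

Tile $\mathbb Z^d$ by cubes of side $L$, and call their intersections with $\Lambda$ *blocks*. For a block $B$, let $B^+$ be the set of sites of $\Lambda$ within distance $L$ of $B$. The block is *resonant* for a window if $H_{B^+}(\gamma)$ has an eigenvalue within $10\delta$ of $j\delta$. By Eq. (2), this has probability at most $C/C_0$.

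Among any $k$ blocks, at least $k/5^d$ have disjoint sets $B^+$, and these are resonant independently. At most $C^k$ connected sets of $k$ blocks contain a given block, where blocks that touch are regarded as adjacent. For large $C_0$, a connected set of $k$ resonant blocks therefore exists with probability at most $Me^{-k}$. Outside an event of probability $1/(2M)$, all resonant clusters of all windows thus have diameter at most

$$D=CL\ln M.$$

For each window, partition $\Lambda$ into *cells*. Each resonant cluster is one cell, and each remaining site is a cell by itself. A bond joining two different cells is a *cut bond*.

Next take a net of spacing $e^{-L/8}$ in the region of the $(g,E)$ plane covered by the windows. By Eq. (3) and Markov's inequality, $|G_{B^+}(x,y)|\le e^{-L}$ at all net points, for all $B$ and all $|x-y|\ge L-1$, except with probability

$$CM^5e^{L/4}e^{-L/2}\le1/(2M).$$

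The rest of the proof is deterministic.

If $B$ is not resonant, then $\|G_{B^+}\|\le1/(3\delta)$ throughout the window. The resolvent identity, applied with the nearest net point, shows that $G_{B^+}(x,y)$ is negligible for $|x-y|\ge L-1$ throughout the window.

Let $\varphi$ be a unit eigenvector of $H(g)$ whose pair $(g,E)$ lies in the window. For $x\in B^+$,

$$\varphi(x)=h\sum_{y\in B^+,\ y'\in\Lambda\setminus B^+,\ y\sim y'}G_{B^+}(x,y)\varphi(y').$$

So $\varphi$ is negligible within distance $1$ of $B$. Every cut bond has an end in a nonresonant block, and we conclude that

$$\varphi\text{ is negligible at both ends of every cut bond.} \tag{A1}$$

### 2. Energy filters

Fix $\gamma$, and let $|g-\gamma|\le\delta$. Choose a real $\chi\in C_c^\infty(-1,1)$ with $\sum_j\chi(s-j)^2=1$, and set $W_j(g)=\chi(H(g)/\delta-j)$. The column operator $W\psi=(W_j\psi)_j$ is an isometry. We claim that

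$$\|W(g)-W(g')\|\le C|g-g'|/\delta. \tag{A2}$$

Indeed, with $\hat\chi(k)=\int\chi(s)e^{-iks}ds$, Poisson summation gives

$$\sum_je^{ij\vartheta}W_j=\sum_{k\in\vartheta+2\pi\mathbb Z}\hat\chi(k)e^{ikH/\delta}.$$

The right side is Lipschitz in $g$ with constant $6\delta^{-1}\sum|k\hat\chi(k)|\le C/\delta$. Parseval's identity in $\vartheta$ proves Eq. (A2).

The filters have short range. Let $F$ be the indicator of a cell of the window $(\gamma,j)$, and let $\varphi,\varphi'$ be unit eigenvectors of $H$. Since $\chi$ is Lipschitz,

$$|\langle\varphi,[W_j,F]\varphi'\rangle|\le C\delta^{-1}|\langle\varphi,[H,F]\varphi'\rangle|.$$

The left side vanishes unless one of the two eigenvalues is in the window. In that case the right side is negligible by Eq. (A1), because $[H,F]$ is supported on cut bonds. Hence $[W_j,F]$ is negligible, and so is $W_j(x,x')$ for $|x-x'|>D$.

Take a smooth, real, even function $m$, equal to $1$ on $[-1,1]^d$ and supported in $[-2,2]^d$. Define

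$$\widetilde W_j(x,x')=m\big((x-x')/D\big)\,W_j(x,x').$$

Then $\widetilde W-W$ is negligible, and $\widetilde W_j$ is symmetric with range at most $2D$. By Fourier inversion, $\widetilde W$ is an integral of conjugates of $W$ by the unitaries $e^{ik\cdot x/D}$, with an integrable weight. So $\widetilde W$ also satisfies Eq. (A2).

### 3. The weight

Fix $y$, and let $f(x)=|x-y|$ and $\lambda=c_1/D$, with $c_1$ small. For any column operator $Y$ of range at most $2D$,

$$\|e^{\lambda f}Ye^{-\lambda f}-Y\|\le Cc_1\|Y\|. \tag{A3}$$

To see this, let $q(s)$ be $e^{c_1s}-1$ times a fixed smooth cutoff equal to $1$ on $[-2,2]$. The operator on the left has entries $q((f(x)-f(x'))/D)\,Y(x,x')$, and $\|\hat q\|_1\le Cc_1$. Fourier inversion applies as before.

Let $f_j(x)$ be the minimum of $f$ over the cell of $x$ for the window $(\gamma,j)$, so that $|f_j-f|\le D$. Our weight is

$$Z(g)=\sum_j\widetilde W_j\,e^{\lambda f_j}\,\widetilde W_j.$$

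It can be factored as

$$Ze^{-\lambda f}=\widetilde W^*\Big(\bigoplus_je^{\lambda(f_j-f)}\Big)\big(e^{\lambda f}\widetilde We^{-\lambda f}\big).$$

For small $c_1$, the identity $W^*W=1$ and Eqs. (A2) and (A3) give

$$\|Ze^{-\lambda f}-1\|\le\tfrac12,\qquad\|(\partial_gZ)e^{-\lambda f}\|\le C/\delta. \tag{A4}$$

Moreover, $[H,Z]e^{-\lambda f}$ is negligible. Expand the commutator by the Leibniz rule. The factors $[H,\widetilde W_j]=[H,\widetilde W_j-W_j]$ are negligible. The factor $[H,e^{\lambda f_j}]$ is supported on cut bonds, where the adjacent entries of $\widetilde W_j$ are negligible by Eq. (A1). In each matrix element, the exponentials occur only as $e^{\lambda(f_j(x)-f(x'))}$ with $|x-x'|\le2D+1$, which is bounded. There are at most $M^C$ terms.

If $i\dot\psi=H\psi$, then $\Phi=Z\psi$ obeys

$$i\dot\Phi=H\Phi+\big(i\dot g\,\partial_gZ-[H,Z]\big)Z^{-1}\Phi.$$

Writing $Z^{-1}=e^{-\lambda f}(Ze^{-\lambda f})^{-1}$, we obtain

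$$\frac d{dt}\ln\|\Phi\|\le C|\dot g|/\delta+M^Ce^{-L/8}.$$

For large $C_1$, the integral of the last term over a time $e^{L/16}$ is at most $1$.

Cut the path into at most $1+2K/\delta$ pieces of variation at most $\delta/2$. Each piece stays within $\delta$ of some grid value $\gamma$. By the last inequality and Eq. (A4), $\|e^{\lambda f}\psi\|$ grows by at most a factor $C$ along each piece. Starting from $\psi=|y\rangle$, we find $\|e^{\lambda f}U_\Lambda|y\rangle\|\le e^{CKL^d}$. This implies Eq. (5). ∎

## Appendix B: Properties of relays

### 1. Proof of Lemma 4

By Eq. (10), $\hat H_{Q\setminus x}(g_x)$ has no spectrum in $(-r^{-3d},r^{-3d})$. By interlacing, $0$ is a simple eigenvalue of $\hat H_Q(g_x)$, and the only one in that interval. Since $\sigma r^{3d}\to0$, it continues to a simple $C^2$ eigenvalue with $|E_x(g)|\le30\sigma$.

Write $G^\circ=G^\circ(g,E_x(g))$. The resolvent identity gives $G^\circ=(1+Y)^{-1}G^\circ(g_x,0)$, where $Y$ is $O(\sigma r^{3d})$ in both norms. Thus $G^\circ$ satisfies Eq. (10) with the right sides doubled. The eigenvector is

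$$\phi_x=\frac{|x\rangle+hG^\circ a_x}{(1+h^2\|G^\circ a_x\|^2)^{1/2}}. \tag{B1}$$

Hence $\|\phi_x-|x\rangle\|\le2\theta$. The slope bound follows from $E_x'=\langle\phi_x,\hat H'\phi_x\rangle$. Also $|\phi_x(z)|\le r^Ce^{-|z-x|}$. Since $(\hat H_\Lambda-E_x)\phi_x$ involves only the values on the boundary of $Q$, its norm is at most $e^{-r/2}$.

For the ramp, define $\zeta=G^\circ(\phi_x'|_{Q\setminus x})$, extended by zero. The vector $(\hat H_Q-E_x)\zeta-\phi_x'$ vanishes off $x$ and is orthogonal to $\phi_x$. It is therefore zero.

Now differentiate Eq. (B1) and the formula for $E_x'$, using $(G^\circ)'=-G^\circ(\hat H'-E_x')G^\circ$. This shows that $\phi_x'$, $\phi_x''$, $\zeta$ and $\zeta'$ are all bounded at $z$ by $r^Ce^{-|z-x|}$. For constant $\dot g=\pm1/M$, put

$$u(t)=e^{-i\int E_x\,dt}\,(\phi_x+i\dot g\,\zeta).$$

The first-order terms in $(i\partial_t-\hat H_\Lambda)u$ cancel inside $Q$. What remains, apart from the phase, is $-\dot g^2\zeta'$ and boundary terms, of total norm at most $r^CM^{-2}$. The ramp lasts at most $M$, and $\|\dot g\zeta\|\le r^C/M$. Duhamel's formula completes the proof. ∎

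### 2. Proof of Lemma 5

Equation (3) gives $\mathbb E\|G^\circ(g,0)\|_*^{1/2}\le Cr^d$ and $\mathbb E\|G^\circ(g,0)a_x\|^{1/2}\le C$. Hence, uniformly in $x$ and $g\in J$,

$$\mathbb P(g\text{ is good for }x)\ge1-Ch_0^{1/4}-o(1). \tag{B2}$$

Goodness does not depend on $v_x$ or $w_x$. Fix the other sites, and fix $b=b_x$ with $|b|\ge1/20$. For good $g$, the site is a relay at $g$ exactly when $v_x$ equals

$$V(g)=\tfrac1{10}-gb+\Sigma(g),\qquad\Sigma(g)=h(g)^2\langle a_x,G^\circ(g,0)a_x\rangle.$$

At good values, Eq. (10) implies $|\Sigma|,|\Sigma'|\le Ch_0\theta+5\theta^2\le\theta$.

The map $V$ is injective on the good set. Otherwise, for one value of $v_x$, the matrices $\hat H_Q(g)$ and $\hat H_Q(g')$ would have unit null vectors $\phi,\tilde\phi$ within $\theta$ of $|x\rangle$. The quantity

$$\Big\langle\phi,\frac{\hat H_Q(g)-\hat H_Q(g')}{g-g'}\,\tilde\phi\Big\rangle$$

would then vanish and also lie within $10\theta$ of $b$, which is impossible.

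We may therefore change variables from $v_x$ to $g$. For an interval $I\subset J$ and an interval $S$ in the range of $v_x$,

$$\mathbb P(x\text{ is a relay at some }g\in I,\ v_x\in S\mid b)\ge(|b|-\theta)\,\mathbb E\int_I\mathbf 1[g\text{ good},\,V(g)\in S]\,dg. \tag{B3}$$

We apply this three times.

*The origin.* Here $b=-9/2$. Take $S=[2,3]$ and $I=\{g:\frac1{10}+\frac92g\in[2+\theta,3-\theta]\}$. Equations (B2) and (B3) show that, with probability at least $1-Ch_0^{1/4}-o(1)$, the origin is a relay at some $g_0\in[0.42,0.65]$.

*The last valley.* Take $I=[1/4,3/10]$ and $S=[0,\epsilon]$, with $\epsilon=r^{d+1}N^{-d}$. For good $g\in I$, the values of $b$ with $V(g)\in S$ form an interval of length $\epsilon/g$ inside $[0.3,0.45]$. Integrating Eq. (B3) over $b$ gives a probability of at least $c\epsilon$. The shell $N\le|x|\le2N$ contains $c(N/r)^d$ sites with disjoint cubes $Q$, and these are independent trials. One succeeds except with probability $e^{-cr}$. Call it $x_*$, a relay at $g_*\in I$.

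*The intermediate valleys.* Cover $J$ by $O(1/\sigma)$ subintervals $I$ of length $\sigma$. If $1/20\le|b|\le1/10$, then $V(g)\in[0,1]$ for all good $g$. So a site $x\ne0$ is a relay at some $g\in I$, with a prescribed sign of $b_x$, with probability at least $c\sigma$.

Tile the lattice by cubes of side $\ell$. A tile not containing the origin offers $c(\ell/r)^d$ independent trials, so it contains such a relay except with probability $e^{-cr}$. By a union bound, with probability $1-o(1)$ this holds for all such tiles in $\Lambda$, all $I$ and both signs.

Finally, we assemble the chain. Since $0.12\le g_0-g_*\le0.4$, there is an odd $n$ with $s=(g_0-g_*)/n\in[3\sigma,4\sigma]$. Then $7\ell\le|x_*|/n\le67\ell$. For $0<k<n$, choose a relay $x_k$ within $\ell$ of $kx_*/n$, at a value $g_k$ within $\sigma$ of $g_0-ks$, with $b_{x_k}$ of sign $(-1)^{k+1}$. Together with $x_n=x_*$ and $g_n=g_*$, these have all the stated properties. ∎

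## Appendix C: Lower bound on the tunneling gaps

### 1. Tunneling paths rarely cancel

Fix the $w_x$, a value $g\in J$ and an energy $|E|\le C$. Let $T\subset\Omega$ with $|T|\le2d$, and let $\psi=G_\Omega u$ for a deterministic vector $u$. The Schur complement formula gives

$$(G_\Omega)_{TT}=({\rm diag}\,v_T+B)^{-1},\qquad\psi|_T=({\rm diag}\,v_T+B)^{-1}q, \tag{C1}$$

where $B$ and $q$ do not depend on $v_T=(v_z)_{z\in T}$. By Eq. (3), $\mathbb P(\|B\|>1/s)\le Cs^{1/2}$.

We claim that, for fixed $z\in T$ and $0<t<1$,

$$\mathbb P\big(|G_\Omega(z,z)|<t\big)\le Ct^c,\qquad\mathbb P\Big(\Big|\sum_{z'\in T}\psi(z')\Big|<t\,|\psi(z)|\Big)\le Ct^c. \tag{C2}$$

The first bound follows from Eq. (C1) with $T=\{z\}$.

For the second, we may assume $q\ne0$. By Cramer's rule, the sum and $\psi(z)$ are polynomials $p(v_T)$ and $p_z(v_T)$ divided by the same determinant. Both polynomials are affine in each variable, and the part of $p$ of highest degree is $\sum_{k\in T}q_k\prod_{l\ne k}v_l$.

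If $v$ has density at most $1$, then $\mathbb P(|\beta v+\beta'|<s|\beta|)\le2s$. Choose $k$ with $|q_k|=\|q\|_\infty$, and apply this successively to the variables $v_l$ with $l\ne k$. For $s<1$, we get $|p|\ge s^{2d}\|q\|_\infty$ except with probability $4ds$. On the other hand, $|p_z|\le Cs^{-2d}\|q\|_\infty$ when $\|B\|\le1/s$. Taking $t=cs^{4d}$ proves the claim.

Now let $2\le|x-y|\le70\ell$, and use Eq. (C1) with $\Omega=\Lambda$ and $T=\{x,y\}$. Take a shortest lattice path $z_0=x,\dots,z_m=y$, and define

$$\Omega_k=\Lambda\setminus\{z_0,\dots,z_k,y\},\qquad\psi_k=G_{\Omega_k}a_y,\qquad S_k=\sum_{z\in\Omega_k,\ z\sim z_k}\psi_k(z).$$

The off-diagonal entry of $B$ is $B_{xy}=-h^2S_0$. For $k\le m-3$, Eq. (4) gives

$$\psi_k(z_{k+1})=h\,G_{\Omega_k}(z_{k+1},z_{k+1})\,S_{k+1}.$$

At the last step, $\psi_{m-2}(z_{m-1})$ is the sum of $G_{\Omega_{m-2}}(z,z_{m-1})$ over the neighbors $z$ of $y$, one of which is $z_{m-1}$.

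By Eq. (C2), outside an event of probability $Cmt^c$, we therefore have

$$|S_k|\ge t|\psi_k(z_{k+1})|\ge ht^2|S_{k+1}|\quad(k\le m-3),\qquad|S_{m-2}|\ge t^3.$$

Thus $|B_{xy}|\ge(ht^2)^m$. Here $m\le70d\ell$, and $\min_Jh\ge1/M$ for large $\tau$. Taking $t=M^{-C}$, we find a constant $C_3=C_3(d)$ such that

$$\mathbb P\big(|B_{xy}|\le M^{-C_3\ell}\big)\le M^{-3}. \tag{C3}$$

### 2. Proof of Lemma 6

(a) Take a net of spacing $M^{-4}$ in $g\in J$ and $|E|\le C$. If (a) fails, then at some net point three eigenvalues lie within $8M^{-4}$ of $E$. By Eq. (2), this has probability at most $CM^8(M^{-3})^3=C/M$.

(b) Assume (a). Let $\xi=M^{-2C_3\ell}$, and take a net of spacing $\xi$. Suppose that the two eigenvalues in (b) differ by less than $\xi$. All others are then at least $M^{-4}/2$ away.

At a nearby net point, the two eigenvalues $E_1,E_2$ are within $C\xi$ of $E$, and their projection has changed by at most $C\xi M^4$. Let $X$ be the $2\times2$ matrix of the values of the two eigenvectors at $x$ and $y$. The hypothesis on $P$ gives $XX^{\mathsf T}\ge1/2$. For $T=\{x,y\}$, the matrix

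$$(G_\Lambda)_{TT}=X\,{\rm diag}\Big(\frac1{E_1-E},\frac1{E_2-E}\Big)X^{\mathsf T}+O(M^4)$$

therefore has both singular values at least $c/\xi$. By Eq. (C1), $\|{\rm diag}\,v_T+B\|\le C\xi$.

This requires $|B_{xy}|\le C\xi$. It also requires each of $v_x,v_y$ to lie in an interval of length $C\xi$ determined by $B$. Since $B$ is independent of these two variables, Eq. (C3) bounds the probability by $C\xi^2M^{-3}$. Summing over the $C\xi^{-2}$ net points and at most $M^2$ pairs of sites gives $C/M$. ∎
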